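# Sharp dimension-free deterministic equivalents for random feature regression with general spectral filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the test error of random feature models trained by spectral algorithms. We prove a non-asymptotic, dimension-free deterministic equivalent that holds simultaneously for all smooth filters of a given scale, including ridge regression, gradient flow and gradient descent. The only hypothesis is a moment bound on quadratic forms of the eigenfunctions. The spectrum, the target and the regularization are arbitrary. For ridge regression, this strengthens the main theorem of Defilippis, Loureiro and Misiakiewicz and extends it to zero regularization, with a rate whose two leading terms cannot be improved in general. One of these terms depends on the target, and it shows that the technical assumption of their theorem cannot be dropped at their rate. As an application, we derive scaling laws in width, sample size and training time under source and capacity conditions.

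## 1 Introduction

The random feature model of Rahimi and Recht [12],
$$\hat f(x;a)=\frac1{\sqrt p}\sum_{j=1}^p a_j\varphi(x,w_j),\qquad w_j\sim_{\rm iid}\mu_w,$$
is one of the simplest models in which width, sample size and regularization interact. Its risk was first described by upper bounds [14] and by high-dimensional limits [10].

Defilippis, Loureiro and Misiakiewicz [7, Theorem 3.3] gave a description that needs no limit. They showed that the excess risk of random feature ridge regression, with $n$ samples and penalty $\lambda$, equals an explicit quantity up to a relative error of order
$$\frac{\tilde\rho^{\,6}\log^{7/2}n}{\sqrt n}+\frac{\tilde\rho^{\,2}\rho^{8}\log^{7/2}p}{\sqrt p}.\tag{1}$$
Here $\tilde\rho,\rho\ge1$ are spectral quantities that grow as $\lambda$ decreases. Their theorem requires exponential concentration of the eigenfunctions, a polynomial lower bound on $\lambda$, and a technical assumption on the spectrum and the target, which they expected to be removable. It concerns the ridge estimator only.

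Our contributions are the following.

1. We prove a deterministic equivalent for **all smooth spectral filters at once**, for every spectrum, target and $\lambda>0$ (Theorem 3.2). Eight moments of the eigenfunctions suffice, and their coordinates may be dependent.
2. For ridge regression the bound is multiplicative and extends to $\lambda=0$. Under the hypotheses of [7], it replaces (1) by $\log^{5/2}(n\wedge p)\,(\sqrt{\tilde\rho/n}+\sqrt{\rho/p})$. Under the same hypotheses we obtain multiplicative bounds for gradient flow and gradient descent (Corollary 3.4).
3. We show that both leading terms of our rate are attained, and that (1) is false without the technical assumption of [7] (Proposition 3.5).
4. We deduce scaling laws for the risk itself under power-law conditions (Theorem 4.1).

**Further related works —** Dimension-free equivalents for ridge regression are due to Cheng and Montanari [5], and were developed for kernels in [11]. We use the interpolation of [5], which adds one sample at a time, and the idea from [7] of conditioning on the weights. Wu et al. [16] extend [7] to a teacher–student problem, with exponential concentration and polynomial lower bounds on the penalties. Local laws under concentration of quadratic forms are proved in the proportional regime in [9].

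Contour integrals were used for gradient flow on random features in [2]. Two-point formulas of the kind in Definition 2 were derived for Gaussian linear random features by mean-field and diagrammatic methods in [3, 1]. Our contribution is the error bound, not these formulas. Cheng [4] studies dimension-free spectral laws and the risk of spectral filters. We have not compared rates with that work, and we claim no novelty for spectral filters in the one-matrix limit $p=\infty$.

## 2 Setting

We observe $y_i=f_\star(x_i)+\varepsilon_i$ for $i\le n$, where $x_i\sim_{\rm iid}\mu_x$ and $f_\star\in L_2(\mu_x)$. The noises are centered, have variance $\sigma^2$, and are independent of each other and of everything else. Put $Z_{ij}=p^{-1/2}\varphi(x_i,w_j)$ and $S=Z^{\mathsf T}Z/n$. Fix $\lambda>0$ and let $s_0=\lambda/n$.

**Definition 1 (Filters).** Let $\mathsf k$ be the absolute integer fixed in Appendix B.6. A *filter* is a function $h:[0,\infty)\to\mathbb R$ with $h(0)=1$, of the form $h(z)=h_1/(1+z/s_0)+h_0(z/s_0)$, where $h_1\in\mathbb R$, $h_0\in C^{\mathsf k}$ and
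$$\|h\|:=|h_1|+\max_{0\le j\le\mathsf k}\ \sup_{z\ge0}\,(1+z)^{2+j}|h_0^{(j)}(z)|<\infty .$$
The associated estimator and excess risk are
$$\hat a_h=\frac{1-h(S)}{S}\,\frac{Z^{\mathsf T}y}{n},\qquad \mathcal R_h=\mathbb E_{\varepsilon}\,\mathbb E_{x}\big(f_\star(x)-\hat f(x;\hat a_h)\big)^2 .$$

The risk $\mathcal R_h$ is random through the inputs and the weights. Fix a smooth cutoff $\varsigma:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-\frac34,\frac34]$. With $t=n/\lambda$, the following filters have norm bounded by an absolute constant.

- *Ridge regression* with penalty $\lambda$ has $h(z)=1/(1+tz)$.
- *Gradient flow* on $\|y-Za\|^2/2n$, started at zero and stopped at time $t$, has $h(z)=e^{-tz}$.
- *Gradient descent* with $T$ steps of size $\eta=t/T$ has $h(z)=(1-\eta z)^T\varsigma(\eta z)$. Here $\hat a_h$ is exactly the $T$-th iterate whenever $\eta\|S\|\le1/2$.

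## 3 Deterministic equivalents

Assume $\varphi\in L_2(\mu_x\otimes\mu_w)$. As in [7], write
$$\varphi(x,w)=\sum_{k=1}^d\xi_k\psi_k(x)\phi_k(w),\qquad f_\star=\sum_{k=1}^d\beta_k\psi_k,\qquad \Sigma={\rm diag}(\xi_k^2),$$
with $d\le\infty$, $\xi_k\neq0$ and orthonormal families $(\psi_k)$, $(\phi_k)$. We exclude the trivial case where $\beta=0$ and $\sigma=0$.

**Assumption 3.1.** There are $\mathsf C_*\ge1$ and $K\ge q\ge2$ such that, for $g=(\psi_k(x))_k$ and for $g=(\phi_k(w))_k$, every finitely supported real symmetric matrix $A$ satisfies
$$\|g^{\mathsf T}Ag-{\rm Tr}A\|_{L^2}\le\mathsf C_*\|A\|_F,\qquad \|g^{\mathsf T}Ag-{\rm Tr}A\|_{L^{2q}}\le K\|A\|_F.\tag{2}$$

For $q=2$ this involves eight moments. The exponential tail bound of [7, Assumption 3.1], applied to the positive and negative parts of $A$, gives (2) for every $q$ with $K=Cq$. Like that assumption, (2) fails with dimension-free constants for many nonlinear feature maps.

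**Main result —** For $s>0$, let $\nu_1(s),\nu_2(s)$ be the positive solution of
$$s=\nu_1\Big(1-\frac{d_1}n\Big),\qquad \nu_1=\nu_2\Big(1-\frac{d_1}p\Big),\qquad d_1={\rm Tr}\big(\Sigma(\Sigma+\nu_2)^{-1}\big).\tag{3}$$
Both functions extend analytically to $\mathbb C\setminus(-\infty,0]$ (Lemma A.1). Every filter is a mixture of complex ridge filters, $h(z)=\int\frac{s}{s+z}\,\omega_h(ds)$, for an explicit complex measure $\omega_h$ (Lemma A.2). For ridge regression, $\omega_h$ is the point mass at $s_0$.

**Definition 2 (Deterministic equivalents).** Given $s,s'$, write $\nu_2=\nu_2(s)$, $\nu_2'=\nu_2(s')$ and $\mathsf G=(\Sigma+\nu_2)^{-1}(\Sigma+\nu_2')^{-1}$. Define the following functions of $(s,s')$:
$$d_2={\rm Tr}(\Sigma^2\mathsf G),\qquad \chi=\frac{{\rm Tr}(\Sigma\mathsf G)}{p-d_2},\qquad \Upsilon=\frac{d_2+\nu_2\nu_2'\,\chi\,{\rm Tr}(\Sigma\mathsf G)}n,$$
$$\tilde{\mathsf B}=\nu_2\nu_2'\,\beta^{\mathsf T}(I+\chi\Sigma)\mathsf G\beta,\qquad \mathsf R=\frac{\tilde{\mathsf B}+\sigma^2\Upsilon}{1-\Upsilon}.$$
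The deterministic equivalent of $\mathcal R_h$ is $\mathsf R_h=\iint\mathsf R(s,s')\,\omega_h(ds)\,\omega_h(ds')$.

Unless another argument is specified, these quantities are evaluated at $s=s'=s_0$. Substituting $1-\nu_1/\nu_2=d_1/p$ shows that $\mathsf R$ is then the ridge equivalent $\mathsf R_{n,p}$ of [7].

To state the rate, put
$$\varrho_k=\frac{\nu_2}{\xi_k^2+\nu_2},\qquad \mathsf c=\sum_k\varrho_k(1-\varrho_k)=d_1-d_2,\qquad \mathsf b=\sum_k\beta_k^2\varrho_k(1-\varrho_k).$$
The *effective sample size*, the *effective width* and the *target factor* are
$$N_n=n(1-\Upsilon),\qquad N_p=p-d_2,\qquad \Gamma=1+\frac{(1\wedge\mathsf c)\,\mathsf b}{\tilde{\mathsf B}+\sigma^2\Upsilon}.$$
The definitions give
$$N_p=p-d_1+\mathsf c,\quad n\Upsilon=d_2+\frac{\mathsf c^2}{N_p},\quad N_n=n-d_1+\frac{(p-d_1)\mathsf c}{N_p},\quad \tilde{\mathsf B}=\sum_k\beta_k^2\varrho_k^2+\frac{\mathsf b\mathsf c}{N_p}.\tag{4}$$
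With $\ell=1+\log\max(n/N_n,\,p/N_p)$, the rate is
$$\mathcal E=\frac1{\sqrt{N_n}}+\sqrt{\frac\Gamma{N_p}}+\frac{\ell^4}{N_n\wedge N_p}.$$

**Theorem 3.2 (Test error of spectral algorithms).** Under Assumption 3.1, there is a constant $C$ depending only on $\mathsf C_*$ such that, for all $n,p,\Sigma,\beta,\sigma$, all $\lambda>0$ and all $\varepsilon\in(0,1]$, the following holds. With probability at least $1-(CK^2\sqrt q\,\mathcal E/\varepsilon)^q$,
$$|\mathcal R_h-\mathsf R_h|\le\varepsilon\,\|h\|^2\,\mathsf R\qquad\text{for all filters }h\text{ simultaneously.}$$

We make four comments.

(a) Taking $\sigma=0$ or $\beta=0$ gives separate bounds for the bias and the variance. For the variance, $\Gamma=1$.

(b) The filter may be chosen after seeing the inputs and the weights. One event covers, for example, all stopping times in $[t/2,t]$.

(c) The quantity $1-\Upsilon$ may tend to zero. At $n=p$, the theorem follows the interpolation peak for as long as $N_n$ exceeds a power of $\log n$ and $\Gamma/N_p$ is small.

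(d) For a general filter, $\mathsf R$ cannot be replaced by $\mathsf R_h$ on the right. Take $d=1$, $\Sigma=1$, $\sigma=0$ and Gaussian eigenfunctions. The risk of gradient flow is $\beta^2\exp(-2t\,\chi^2_n\chi^2_p/np)$, which has no multiplicative equivalent when $t\gg\sqrt{n\wedge p}$. Corollary 3.4 and Theorem 4.1 give conditions under which the replacement is possible.

**Particular cases —** We first specialize to the estimator of [7].

**Corollary 3.3 (Ridge and ridgeless regression).** Under Assumption 3.1, for $\varepsilon\in(0,1]$,
$$\mathbb P\big(|\mathcal R_{\rm ridge}-\mathsf R|>\varepsilon\mathsf R\big)\le(CK^2\sqrt q\,\mathcal E/\varepsilon)^q.$$
The same holds for minimum-norm least squares, with $\mathsf R$ replaced by its limit and $\mathcal E$ by its lower limit as $\lambda\downarrow0$, when the latter is finite.

Under the exponential concentration of [7], take $q=\log(1/\delta)\ge2$. The relative error is then at most $C\log^{5/2}(1/\delta)\,\mathcal E$ with probability $1-\delta$, whenever this number is at most $1$.

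The technical assumption of [7] has three parts: a truncation condition, a bound on $d_1/d_2$, and
$$\sum_k\beta_k^2\varrho_k\le \mathsf C_\beta\sum_k\beta_k^2\varrho_k^2.\tag{5}$$
Corollary 3.3 needs none of them. When they do hold, it improves on (1).

**Corollary 3.4 (Comparison with [7]).** Assume the hypotheses of [7, Theorem 3.3], with the truncation condition in the form used in its proof (see Appendix C). For $D>0$ and $n,p$ large enough, with probability at least $1-(n\wedge p)^{-D}$,
$$\Big|\frac{\mathcal R_{\rm ridge}}{\mathsf R}-1\Big|\le C\log^{5/2}(n\wedge p)\bigg(\sqrt{\frac{\tilde\rho}n}+\sqrt{\frac\rho p}\bigg).$$
For gradient flow, and for gradient descent with $T\ge8\mathsf C_\beta$, the quantity $|\mathcal R_h/\mathsf R_h-1|$ obeys the same bound multiplied by $\tilde\rho$. The constants depend on $D$ and on the constants in those hypotheses.

**Proposition 3.5 (Sharpness).** Let the eigenfunctions be independent standard Gaussians, and let $\sigma=0$ and $\beta=e_1$.

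(i) Let $\Sigma=I_d$, $\lambda=0$ and $p<d,n\le2p$. Then $N_n=n-p$, $N_p\asymp d-p$ and $\Gamma\le2$. As $N_n,N_p\to\infty$, $\log\mathcal R_{\rm ridge}$ is asymptotically normal with variance of order $1/N_n+1/N_p$.

(ii) Let $\Sigma={\rm diag}(1,p^{-2}I_k)$ with $k$ fixed, and $\lambda=n/p^2$. As $n\to\infty$ and then $p\to\infty$,
$$\mathcal R_{\rm ridge}/\mathsf R\Rightarrow\chi^2_k/k,\qquad \Gamma/N_p\to1\wedge(4/k).$$

In (ii), all hypotheses of [7, Theorem 3.3] hold except (5), and (1) tends to zero. Yet the risk does not concentrate. The term $\sqrt{\Gamma/N_p}$ gives the correct order $k^{-1/2}$ of its fluctuations. We do not claim that $\mathcal E$ is sharp for every instance, or that its logarithmic term is needed.

## 4 Scaling laws

**Context —** Consider the source and capacity conditions
$$\xi_k^2=k^{-\alpha},\qquad \beta_k=k^{-(1+2\alpha r)/2},\qquad \alpha>1,\ r>0.\tag{6}$$
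The decay exponents of $\mathsf R$ are computed in [7, Theorem 4.1]. Their transfer to the true risk is restricted to a range of $\lambda$ [7, Remark 4.1]. In addition, for $r>1/2$ the constant $\mathsf C_\beta$ in (5) grows like a power of $1/\nu_2$, and the constant in front of (1) depends on it.

**Results —** Theorem 3.2 removes both restrictions away from the interpolation peak.

**Theorem 4.1 (Excess risk rates).** Assume (6) and $0<\lambda\le n$. Assume also that $\lambda\ge n^{1-\alpha}$ or $p/n\notin(\frac12,2)$. With constants depending only on $\alpha$ and $r$:

(i) $\mathcal E\lesssim n^{-1/2}+p^{-1/(2\alpha+2)}$ for every $r>0$, and $\mathcal E\lesssim n^{-1/2}+p^{-1/2}$ for $r<1/2$.

(ii) If $r<1$, then $\mathsf R_h\asymp\mathsf R$ for gradient flow and for gradient descent with $T\ge8$. If also $r\ne1/2$, then with $k_t=\min(t^{1/\alpha},n,p)$,
$$\mathsf R_h\asymp k_t^{-2\alpha r}+\frac{k_t^{1-\alpha}}p+\frac{\sigma^2k_t}n.$$

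Under Assumption 3.1 with fixed constants, it follows that $\mathcal R_h/\mathsf R_h\to1$ in probability as $n,p\to\infty$. This holds for ridge regression at every $r>0$, and for the two gradient methods at $r<1$.

**Relationship to scaling laws —** For $r<1$, the phase diagram of [7] therefore also describes full-batch gradient training, with time $t$ in place of $n/\lambda$. For example, let $\frac12<r<1$ and $\sigma>0$. Gradient descent can reach the rate $n^{-2\alpha r/(2\alpha r+1)}$ with $p\asymp n^{1-\alpha/(2\alpha r+1)}$ features, the width identified in [7] for ridge regression.

# Appendix

## A Background on deterministic equivalents

For $\theta\in(0,1]$, let $\mathcal S_\theta=\{s:|s|\ge\theta s_0,\ |\arg s|\le\pi-\theta\}$. Let $\theta(s)$ be the largest $\theta$ with $s\in\mathcal S_\theta$. Put $u=1+|s|/s_0$ and $u'=1+|s'|/s_0$.

In Appendices A and B, **$C$ and $1/c$ are bounded by an absolute power of $2\mathsf C_*/\theta$**. This is consistent because each constant is obtained from earlier ones by finitely many sums, products and roots. We write $\|\cdot\|$ for the operator norm and $\langle A,B\rangle={\rm Tr}(A^{\mathsf T}B)$, without conjugation.

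Complex numbers whose arguments lie in an interval of length $\pi-\theta$ satisfy
$$\Big|\sum_j z_j\Big|\ge\sin(\theta/2)\sum_j|z_j|.\tag{7}$$

A *complete Bernstein function* (CBF) has the form $f(s)=f_0+f_1s+\int_{(0,\infty)}\frac s{s+z}\,\mathsf m(dz)$ with $f_0,f_1,\mathsf m\ge0$. These functions form a convex cone that is closed under composition and pointwise limits, and $s/f(s)$ is a CBF whenever $f\ne0$ is [15, Chapters 6–7].

On $(0,\infty)$, $f$ is nondecreasing and $f(s)/s$ is nonincreasing. The argument of $f(s)$ lies between $0$ and $\arg s$. By (7), $cf(|s|)\le|f(s)|\le Cf(|s|)$ on $\mathcal S_\theta$.

**Lemma A.1 (Fixed points).** The system (3) has a unique positive solution, and $\nu_1,\nu_2$ are CBFs. For $s,s'\in\mathcal S_\theta$:

(i) $\arg\nu_2(s)$ lies between $0$ and $\arg\nu_1(s)$, which lies between $0$ and $\arg s$. Moreover $|s/\nu_1(s)|\le C$, $|\nu_1(s)/\nu_2(s)|\le C$, and $c\le|\nu_2(s)|/\nu_2(s_0)\le Cu$.

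(ii) $p-|d_2(s,s')|\ge cN_p$ and $n-n|\Upsilon(s,s')|\ge cN_n$.

(iii) $(\nu_1(s)-\nu_1(s'))(1-\Upsilon(s,s'))=s-s'$.

(iv) At $(s,s')$, each of $\tilde{\mathsf B},\Upsilon,\mathsf R$ is bounded in modulus by $Cuu'$ times its value at $(s_0,s_0)$.

*Proof.* A positive solution has $d_1<n\wedge p$ and $s=\nu_2(1-d_1/n)(1-d_1/p)$. The right side increases strictly with $\nu_2$, which gives uniqueness.

Starting from $\kappa(\nu)=\nu$, iterate $\kappa\mapsto\nu+p^{-1}\sum_k\xi_k^2\kappa/(\xi_k^2+\kappa)$. The iterates are CBFs, increase, and are at most $\nu+{\rm Tr}\Sigma/p$. Their limit $\kappa$ is a CBF.

Hence $f(\nu)=\sum_k\xi_k^2\nu/(\xi_k^2+\kappa(\nu))$ is a CBF, and it is bounded by $\min({\rm Tr}\Sigma,p\nu)$. Iterating $\nu_1\mapsto s+f(\nu_1)/n$ in the same way gives a CBF $\nu_1$. Together with $\nu_2=\kappa(\nu_1)$, it solves (3). Since $s\le\nu_1\le\nu_2$ on the positive axis, (i) follows.

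The bound on $f$ excludes constant and linear terms in its representation. Thus $d_1=\int\frac z{z+\nu_1}\mathsf m_1(dz)$ for a positive measure $\mathsf m_1$. Also $d_1=\int\frac z{z+\nu_2}\mathsf m_2(dz)$ with $\mathsf m_2=\sum_k\delta_{\xi_k^2}$.

Let $(m,\zeta,\kappa,\mathsf m)$ be either $(n,s,\nu_1,\mathsf m_1)$ or $(p,\nu_1,\nu_2,\mathsf m_2)$. By (3),
$$\mathsf N(s):=m-\int\frac{z^2\,\mathsf m(dz)}{|z+\kappa|^2}=\bar\kappa\Big(\frac{m\zeta}{|\kappa|^2}+\int\frac{z\,\mathsf m(dz)}{|z+\kappa|^2}\Big).$$
The second expression and (7) give $|\mathsf N(s)|\ge c\,\mathsf N(|s|)>0$. As $\mathsf N$ is real and continuous, it is positive. On $(0,\infty)$, the first expression shows that $\mathsf N$ is nondecreasing, and the second that $\mathsf N(s)/s$ is nonincreasing. So $\mathsf N(s)\ge c\,\mathsf N(s_0)$ on $\mathcal S_\theta$. With Cauchy–Schwarz, this proves the first half of (ii).

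Let primes denote values at $s'$. Then $d_1=d_2+\nu_2'{\rm Tr}(\Sigma\mathsf G)$ and $d_1'=d_2+\nu_2{\rm Tr}(\Sigma\mathsf G)$. From (3),
$$p(\nu_1-\nu_1')=(\nu_2-\nu_2')(p-d_2),\qquad p(\nu_1\nu_2'-\nu_1'\nu_2)=\nu_2\nu_2'(\nu_2-\nu_2'){\rm Tr}(\Sigma\mathsf G).$$
Therefore, using continuity when $\nu_1=\nu_1'$,
$$n\Upsilon(s,s')=\frac{\nu_1d_1-\nu_1'd_1'}{\nu_1-\nu_1'}=\int\frac{z^2\,\mathsf m_1(dz)}{(z+\nu_1)(z+\nu_1')}.\tag{8}$$
This gives (iii) and the second half of (ii). Part (iv) follows from (i), (ii) and $|\xi_k^2+\nu_2(s)|\ge c(\xi_k^2+\nu_2(s_0))$. ∎

**Lemma A.2 (Filters as mixtures).** Put $\mathsf w(s)=u\,\theta(s)^{2-\mathsf k}$. There is a positive measure $\omega_*$, with $\int\mathsf w\,d\omega_*$ bounded by an absolute constant, with the following property. Every filter can be written as $h(z)=\int\frac s{s+z}\omega_h(ds)$, where $|\omega_h|\le\|h\|\,\omega_*$ and $\omega_h$ is conjugation-symmetric with total mass $1$.

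*Proof.* We use the Helffer–Sjöstrand construction [6]. By scaling, take $s_0=1$. Extend $h_0$ to negative arguments by $\varsigma$ times its Taylor polynomial of degree $\mathsf k$ at $0$. With $\langle z\rangle=\sqrt{1+z^2}$, set
$$\tilde h(z+iy)=\varsigma(y/\langle z\rangle)\sum_{j<\mathsf k}h_0^{(j)}(z)\frac{(iy)^j}{j!}.$$
Differentiation gives
$$|\bar\partial\tilde h|\lesssim\|h\|\,(|y|/\langle z\rangle)^{\mathsf k-1}\langle z\rangle^{-3}\,\mathbf 1_{|y|\le\langle z\rangle}.$$
The Cauchy–Pompeiu formula gives the representation with
$$\omega_h(ds)=h_1\delta_1(ds)+\frac{(\bar\partial\tilde h)(-s)}{\pi s}\,d^2s.$$
Its mass is $h(0)=1$. Define $\omega_*$ from the bound on $|\bar\partial\tilde h|$, adding the atom at $1$. On the support of the density, $\theta(s)\gtrsim|y|/\langle z\rangle$ and $|s|\ge|y|$. So $\mathsf w$ times the density is $O(\langle z\rangle^{-3})$, which is integrable over $|y|\le\langle z\rangle$. ∎

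The next lemma is an instance of the small-ball method [8].

**Lemma A.3.** Let $g_1,\dots,g_l$ be i.i.d. finite-dimensional vectors satisfying (2), and let $\Theta\succ0$. With probability at least $1-e^{-cl}$,
$$\sum_{i\le l}g_ig_i^{\mathsf T}+({\rm Tr}\,\Theta)\,\Theta^{-1}\succeq c\,l\,I.$$

*Proof.* For a unit vector $e$, we have $\mathbb E\langle g,e\rangle^2=1$ and $\mathbb E\langle g,e\rangle^4\le1+\mathsf C_*^2$. By Paley–Zygmund, $\mathbb E(|\langle g,e\rangle|\wedge1)\ge4c_0$ for a constant $c_0$.

It suffices to treat unit vectors with $({\rm Tr}\,\Theta)\,e^{\mathsf T}\Theta^{-1}e\le c_0^2l$. By symmetrization and contraction, the largest downward deviation of $\sum_i(|\langle g_i,e\rangle|\wedge1)$ over this set has mean at most
$$2\sqrt{l\,{\rm Tr}\,\Theta}\cdot c_0\sqrt{l/{\rm Tr}\,\Theta}=2c_0l.$$
By bounded differences, with probability at least $1-e^{-2c_0^2l}$ the sum is at least $c_0l$ on the whole set. Cauchy–Schwarz then gives $\sum_i\langle g_i,e\rangle^2\ge c_0^2l$. ∎

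## B Proof of the deterministic equivalent

Sections B.1–B.3 treat one sample covariance matrix at complex regularization. We apply the result to the weights in B.4 and to the inputs in B.5, and integrate over $s,s'$ in B.6. Until the end of B.6, we assume $d<\infty$.

### B.1 Preliminaries

Let $g_1,\dots,g_m$ be i.i.d. isotropic vectors satisfying (2). Up to a factor $2$, (2) holds for all complex matrices. Let $G_k$ have rows $g_1,\dots,g_k$, and let $\Lambda\succeq0$ be deterministic.

Fix $N\in[1,m]$, $\ell\ge1$, $x\ge1$ and $\vartheta\ge x\ell$ such that
$$\log(em/N)\le C\ell,\qquad x/\sqrt N+\vartheta\ell^2/N\le c,\tag{9}$$
where $c$ is sufficiently small. Put
$$v_k=N+m-k,\qquad \epsilon=x/\sqrt N+\vartheta\ell/N.$$
"With high probability" (w.h.p.) means with probability at least $1-(CK^2\sqrt q/x)^q$.

For nonzero complex $\zeta,\kappa$, put $a=\zeta/\kappa$. For $0\le k\le m$, define
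$$H_k=\frac{m-k}{m\kappa}I+\frac{G_k^{\mathsf T}G_k}{m\zeta},\qquad R_k=(I+\Lambda H_k)^{-1},\qquad Q_k=(I+\Lambda^{1/2}H_k\Lambda^{1/2})^{-1},$$
$$P_k=I-Q_k,\qquad U_k=\frac{\Lambda^{1/2}Q_k}{\sqrt{m\kappa}},\qquad M_k=\frac{\Lambda^{1/2}Q_k\Lambda^{1/2}}{m\kappa}=\frac{R_k\Lambda}{m\kappa},\qquad \delta_k=a+{\rm Tr}M_k-1.$$
Thus $P_0=mM_0=\Lambda(\Lambda+\kappa)^{-1}$. We call the parameter $(\zeta,\kappa)$ *admissible* if $\arg\kappa$ lies between $0$ and $\arg\zeta$, and
$$|\arg\zeta|\le\pi-\theta,\qquad |a|\le C,\qquad |\delta_0|\le\vartheta/m,\qquad \|P_0\|_F^2\le m-N.$$
Let $Q_k^+,M_k^+$ be the matrices obtained from $(|\zeta|,|\kappa|)$.

**Lemma B.1.** For an admissible parameter, the inverses above exist, and
$$\|Q_k\|\le C,\quad U_kU_k^*\preceq CM_k^+,\quad \|M_k\|\le C\|M_k^+\|,\quad {\rm Tr}M_k^+\le C|{\rm Tr}M_k|,\quad \|M_k^+\|_F\le C\|M_k\|_F.$$

*Proof.* The matrix $X=(Q_k^+)^{1/2}(I+\Lambda^{1/2}H_k\Lambda^{1/2})(Q_k^+)^{1/2}$ equals $\sum_{j=1}^3e^{i\theta_j}X_j$, where $X_j\succeq0$, $\sum_j X_j=I$, and the $\theta_j$ lie in an interval of length $\pi-\theta$. So $\|X\|\le1$, and a rotation of $X$ has Hermitian part at least $cI$.

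It follows that $\|X^{-1}\|\le C$, and that a rotation of $X^{-1}$ has Hermitian part at least $c(X^{-1})^*X^{-1}\succeq cI$. All claims now follow from $Q_k=(Q_k^+)^{1/2}X^{-1}(Q_k^+)^{1/2}$ and $Q_k^+\preceq I$. ∎

We often omit the index $k$, and write $\Delta$ for the increment from $k$ to $k+1$. Let $g=g_{k+1}$ and $\Phi=gg^{\mathsf T}/a-I$, so that $\Delta H=\Phi/(m\kappa)$. If $\|M\|\le1/2$, put $J=(I-M)^{-1}$. Sherman–Morrison gives
$$D:=-\Phi(I+M\Phi)^{-1}=J-\frac{Jgg^{\mathsf T}J}{a+g^{\mathsf T}JMg}.$$
The resolvent identity then yields
$$\Delta R=MDR,\qquad \Delta Q=U^{\mathsf T}DU,\qquad \Delta(HR)=R_k^{\mathsf T}(\Delta H)R_{k+1}=-\frac{R^{\mathsf T}DR}{m\kappa}.\tag{10}$$

We call a sequence of matrices $V_k$ *carried* if $V_0$ is deterministic and $\Delta V=MDV$. By (10), the sequences $R_k$, $M_k$, $U_k$ are carried, as are their right multiples by fixed matrices.

Fix two admissible parameters. All estimates below are made for every pair chosen among these two and their conjugates. A prime marks the second member of the pair. Pairing a parameter with its conjugate controls Frobenius norms. Put
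$$\mu_k=\langle M_k,M_k'\rangle,\qquad \pi_k=(1-k\mu_0)^{-1},\qquad \mu_k^\circ=\pi_k\mu_0.$$
Since $|\mu_0|\le(m-N)/m^2$, we have $|1-k\mu_0|\ge\max(m-k,N)/m$. Hence
$$|\pi_k|\le\frac{2m}{v_k},\qquad |\mu_k^\circ|\le\frac2{v_k},\qquad \frac{\pi_{k+1}}{\pi_k}=\frac1{1-\mu_k^\circ},\qquad \sum_{k<j}\pi_k\pi_{k+1}=j\pi_j.\tag{11}$$

If $e_{k+1}=(\pi_{k+1}/\pi_k)^ie_k+\mathfrak z_k$ with $i\in\{1,2\}$, then
$$v_j^i|e_j|\le Cv_0^i|e_0|+C\max_{l\le j}\Big|\sum_{k<l}v_{k+1}^i\mathfrak z_k\Big|.\tag{12}$$
To see this, solve the recursion and sum by parts. The weights are $i$-th powers of
$$\frac{\pi_jv_j}{\pi_kv_k}=v_j\mu_j^\circ+(1-v_j\mu_j^\circ)\frac{v_j}{v_k},$$
which is bounded and of bounded variation in $k\le j$.

### B.2 One step

Let $\mathbb E_k$ denote expectation given $G_k$. We say that a function $\mathfrak z_k$ of $G_{k+1}$ has *type* $(\alpha_1,\alpha_2)$ if
$$|\mathbb E_k\mathfrak z_k|\le C\Big(\frac{\vartheta\alpha_1}v+\frac{\alpha_2}{\sqrt v}\Big),\qquad \big(\mathbb E_k|\mathfrak z_k-\mathbb E_k\mathfrak z_k|^q\big)^{1/q}\le CK^2\Big(\frac{\alpha_1}{\sqrt v}+\alpha_2\Big).$$

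Real martingale differences $\mathfrak d_k$ satisfy $\|\sum\mathfrak d_k\|_{L^q}^2\le(q-1)\sum\|\mathfrak d_k\|_{L^q}^2$ [13]. Suppose the $\mathfrak z_k$ have deterministic types before a stopping time. By this inequality and those of Doob and Markov, w.h.p. all stopped partial sums are bounded by
$$C\sum_k\Big(\frac{\vartheta\alpha_1}v+\frac{\alpha_2}{\sqrt v}\Big)+x\Big(\sum_k\Big(\frac{\alpha_1^2}v+\alpha_2^2\Big)\Big)^{1/2}.$$
In the two cases that we need, this bound is
$$C\vartheta\ell\ \text{ for type }(1,v^{-1/2}),\qquad C\epsilon\ \text{ for type }(v^{-1},v^{-1}).\tag{13}$$

We will always stop by the first time that one of the following fails for either parameter:
$$\|M\|\le C/v,\qquad \|M\|_F^2\le C/v,\qquad |\delta|\le C\vartheta/v.\tag{14}$$
Write $[A]=g^{\mathsf T}Ag-{\rm Tr}A$ and $w=[JM]$. The denominator in $D$ equals $f_0^{-1}+w$, where $f_0^{-1}=1+\delta+{\rm Tr}(JM^2)$. By (9) and (14), $|f_0^{-1}-1|\le1/4$. Set
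$$f=\big(f_0^{-1}+w\mathbf 1_{|w|\le1/4}\big)^{-1},\qquad \hat D=J-fJgg^{\mathsf T}J.$$
The probability that $\hat D\neq D$ at some step before stopping is at most
$$\sum_{k<m}(CK/\sqrt{v_k})^{2q}\le(CK^2/\sqrt N)^q.$$
Since $x\le\sqrt N$, we may w.h.p. replace $D$ by $\hat D$ in all increments.

**Lemma B.2.** Assume (14), and let $A,X_1,X_2$ depend only on $G_k$.

(i) ${\rm Tr}(\hat DA)$ has type $(|{\rm Tr}A|,\|A\|_F)$. Its conditional mean is
$$\delta\,{\rm Tr}A+O\big((|\delta|^2+v^{-1})|{\rm Tr}A|+v^{-1/2}\|A\|_F\big).$$

(ii) ${\rm Tr}(\hat DX_1\hat D'X_2)-{\rm Tr}X_1{\rm Tr}X_2$ has type
$$\Big(|{\rm Tr}X_1{\rm Tr}X_2|,\ \ |{\rm Tr}X_1|\,\|X_2\|_F+\|X_1\|_F|{\rm Tr}X_2|+\sqrt v\,\|X_1\|_F\|X_2\|_F\Big).$$

*Proof.* We have $|f|\le2$, $|f-f_0|\le C|w|$ and $|f-f_0+f_0^2w|\le C|w|^2$. The variable $w$ is centered, with conditional $L^2$ norm at most $C/\sqrt v$ and $L^{2q}$ norm at most $CK/\sqrt v$. Consequently
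$$\mathbb E_kf=1-\delta+O(|\delta|^2+1/v),\qquad \mathbb E_k(ff')=1+O(\vartheta/v).$$
Since $[A]$ is centered, Cauchy–Schwarz shows that $\mathbb E_k(f[A])$ and $\mathbb E_k(ff'[A])$ are $O(\|A\|_F/\sqrt v)$.

As $\|J-I\|_F\le C/\sqrt v$,
$${\rm Tr}(\hat DA)=(1-f){\rm Tr}A-f[JAJ]+O(\|A\|_F/\sqrt v).$$
This proves (i).

For (ii), expand $\hat D$ and $\hat D'$. The term of degree four in $g$ is $ff'({\rm Tr}X_1+e_1)({\rm Tr}X_2+e_2)$, where $e_1=[JX_1J']+O(\|X_1\|_F/\sqrt v)$, and similarly for $e_2$.

The other three terms, and $ff'e_1e_2$, have conditional $L^1$ norm at most $C\|X_1\|_F\|X_2\|_F$ and $L^q$ norm at most $CK^2\|X_1\|_F\|X_2\|_F$. What remains is
$$(ff'-1){\rm Tr}X_1{\rm Tr}X_2+ff'(e_1{\rm Tr}X_2+e_2{\rm Tr}X_1),$$
which is bounded as in (i). ∎

We apply this lemma through one identity. If $\Delta Y=W^{\mathsf T}DV$, and likewise with primes, then
$$\Delta\langle Y,Y'\rangle={\rm Tr}(DA)+{\rm Tr}(D'A')+{\rm Tr}(DX_1D'X_2),\tag{15}$$
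where
$$A=WY'V^{\mathsf T},\quad A'=W'YV'^{\mathsf T},\quad X_1=WW'^{\mathsf T},\quad X_2=V'V^{\mathsf T}.$$
The increment thus equals $\langle W,W'\rangle\langle V,V'\rangle$ plus a *remainder* whose type is given by Lemma B.2.

### B.3 Deterministic equivalents for one matrix

**Proposition B.3.** Each of the following statements holds w.h.p., for all $k\le m$.

(a) The bounds (14) hold, and
$$\|M_k^+\|\le C/v_k,\qquad {\rm Tr}M_k^+\le C,\qquad |\mu_k-\mu_k^\circ|\le C\vartheta\ell/v_k^2.$$

(b) For given carried sequences $V,V'$, we have $\|V_k\|_F^2\le3m\|V_0\|_F^2/v_k$ and
$$|\langle V_k,V_k'\rangle-\pi_k\langle V_0,V_0'\rangle|\le C\epsilon\,\frac m{v_k}\|V_0\|_F\|V_0'\|_F.$$

(c) Let $W,V$ be carried, and let $\Delta Y=W^{\mathsf T}DV$ with $Y_0$ deterministic. Let $1\le\gamma\le c/\epsilon$, and let $y>0$ be at least $\|Y_0\|_F$ and $m\|W_0\|_F\|V_0\|_F/\sqrt N$. Suppose that w.h.p., at every $k$ with $\|Y_k\|_F\le2y$,
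$$\|W_k\|\,\|V_k\|+\|W_k^{\mathsf T}V_k\|_F\le C\gamma y/v_k.\tag{16}$$
Assume the same with primes. Then $\|Y_m\|_F\le2y$ and
$$\langle Y_m,Y_m'\rangle=\langle Y_0,Y_0'\rangle+m\pi_m\langle W_0,W_0'\rangle\langle V_0,V_0'\rangle+O(\gamma\epsilon yy').$$

(d) ${\rm Tr}P_m={\rm Tr}P_0+O(\vartheta\ell)$, and
$$\langle P_m,P_m'\rangle=\langle P_0,P_0'\rangle+m\pi_m\langle U_0,U_0'\rangle^2+O(\vartheta\ell^3).$$

*Proof.* **Step 1: the scalars $\delta_k$ and $\mu_k$.** Let $C_0$ be a constant, to be chosen in Step 2. Stop at the first violation of
$$\|M_k^+\|\le C_0/v_k,\qquad |\delta_k|\le C_1\vartheta/v_k,\qquad |\mu_k-\mu_k^\circ|\le C_2\vartheta\ell/v_k^2.$$
Before that time, (9) and (11) give $\|M\|_F^2\le3/v$, so (14) holds.

We have $\Delta\delta={\rm Tr}(DM^2)$. Pair the parameter with itself, so that ${\rm Tr}M^2=\mu_k$. Since $\|M^2\|_F\le Cv^{-3/2}$, Lemma B.2(i) gives
$$\delta_{k+1}=\frac{\pi_{k+1}}{\pi_k}\delta_k+\mathfrak d_k+O\big(|\delta_k||\mu_k-\mu_k^\circ|+|\delta_k|^2/v+v^{-2}\big).$$
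Here $\mathfrak d_k$ is a martingale difference with $L^q$ norm at most $CK^2v^{-3/2}$. The partial sums of $v_{k+1}\mathfrak d_k$ are w.h.p. at most $Cx\sqrt\ell$. By (12), up to and including the stopping time,
$$v_j|\delta_j|\le C\vartheta+CC_1(C_1+C_2)\vartheta^2\ell/N.$$

Next use (15) with $W=V=Y=M$. Then $|{\rm Tr}A|\le Cv^{-2}$, $\|A\|_F\le Cv^{-5/2}$, $|{\rm Tr}X_i|\le C/v$ and $\|X_i\|_F\le Cv^{-3/2}$. So $\Delta\mu=\mu^2+\mathfrak z$, where $\mathfrak z$ has type $(v^{-2},v^{-5/2})$. By (11), $e_k=\mu_k-\mu_k^\circ$ satisfies $e_0=0$ and
$$e_{k+1}=(\pi_{k+1}/\pi_k)^2e_k+\mathfrak z_k+O(|e_k|^2+v^{-3}).$$
By (12) and (13),
$$v_j^2|e_j|\le C(1+C_1)\vartheta\ell+CC_2^2\vartheta^2\ell^2/N.$$

In these two bounds, $C$ does not depend on $C_1$ or $C_2$. Choose $C_1$ large, then $C_2$ large, then $c$ in (9) small. Then w.h.p. only the condition on $\|M_k^+\|$ can cause a stop.

**Step 2: the operator norm.** Work on the range of $\Lambda$, projecting the $g_i$ onto it. There
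$$M_k^+=(T_k+m-k)^{-1},\qquad T_k=m|\kappa|\Lambda^{-1}+|a|^{-1}G_k^{\mathsf T}G_k.$$
Let $l=\lfloor\eta N\rfloor$ for a small constant $\eta\le1/2$, and take $C_0\ge1+2/\eta$. Since $\|M_k^+\|\le1/(m-k)$, w.h.p. no stop occurs at times $k\le m-l$.

At $k_0=m-2l$ we then have $|{\rm Tr}M|\le|a|+2$ and $\|M\|_F^2\le3/N$. By Lemma B.1, ${\rm Tr}M_{k_0}^+\le C_3$ and $\|M_{k_0}^+\|_F^2\le C_3/N$, where $C_3$ does not depend on $C_0$ or $\eta$.

It follows that $T_{k_0}$ has at most $9C_3\eta l$ eigenvalues that are $\le l$, and that the inverses of its other eigenvalues sum to at most $3C_3$. Let $\Theta$ equal $(\eta l)^{-1}$ on the first group of eigenvectors and $T_{k_0}^{-1}$ on the second. Then ${\rm Tr}\,\Theta\le12C_3$ and $\Theta^{-1}\preceq T_{k_0}+\eta l$.

Apply Lemma A.3, conditionally on $G_{k_0}$, to the next $l$ vectors. With $c_4$ the constant of that lemma,
$$\sum_{k_0<i\le m-l}g_ig_i^{\mathsf T}+12C_3T_{k_0}\succeq(c_4-12C_3\eta)\,l.$$
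The failure probability is at most $e^{-cl}\le(C\sqrt{q/N})^q$.

Choose $\eta=c_4/(24C_3)$. As $|a|\le C$, we get $T_k\succeq cl$ for all $k\ge m-l$. For $C_0$ large enough, no stop occurs at all. This proves (a).

In the remaining steps, we also stop whenever a previously established estimate fails.

**Step 3: part (b).** Normalize so that $m\|V_0\|_F^2=m\|V_0'\|_F^2=1$. Stop when $\|V\|_F^2$ or $\|V'\|_F^2$ exceeds $3/v$.

In (15) with $W=M$ and $Y=V$, both $|{\rm Tr}A|$ and $\|A\|_F$ are $O(v^{-2})$. Both $|{\rm Tr}X_2|$ and $\|X_2\|_F$ are $O(1/v)$, and $X_1$ is as in Step 1. Using (a),
$$\langle V_{k+1},V_{k+1}'\rangle=\frac{\pi_{k+1}}{\pi_k}\langle V_k,V_k'\rangle+\mathfrak z_k+O(\vartheta\ell/v^3),$$
where $\mathfrak z_k$ has type $(v^{-2},v^{-2})$.

By (12) and (13), the error at time $j$ is at most $C\epsilon/v_j$, up to and including the stopping time. In particular $\|V_j\|_F^2\le(2+C\epsilon)/v_j$, so no stop occurs.

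**Step 4: part (c).** Normalize so that $y=y'=1$. Stop when $\|Y\|_F$ or $\|Y'\|_F$ exceeds $2$, or when (16) fails. By (b), $\|W\|_F\|V\|_F\le3\sqrt N/v$.

In (15), condition (16) gives
$$|{\rm Tr}A|+\|A\|_F\le C\gamma/v,\qquad \|X_1\|_F\|X_2\|_F\le\|W\|\|V\|\,\|W'\|_F\|V'\|_F\le C\gamma\sqrt N/v^2.$$
The other products in Lemma B.2(ii) are at most $CN/v^2\le C/v$. So the remainder has type $(\gamma/v,\gamma/v)$.

By (b) and (11), the main term equals $\pi_k\pi_{k+1}\langle W_0,W_0'\rangle\langle V_0,V_0'\rangle+O(\epsilon N/v^2)$. Summing, we obtain
$$\langle Y_j,Y_j'\rangle=\langle Y_0,Y_0'\rangle+j\pi_j\langle W_0,W_0'\rangle\langle V_0,V_0'\rangle+O(\gamma\epsilon).$$
The right side has modulus at most $3+C\gamma\epsilon<4$, so no stop occurs.

**Step 5: part (d).** By Lemma B.1 and (a), $\|P\|\le C$, $\|U\|_F^2\le C$ and $\|U\|^2\le C/v$. Thus $\Delta{\rm Tr}P=-{\rm Tr}(DUU^{\mathsf T})$ has type $(1,v^{-1/2})$, and (13) gives the first claim.

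Apply (15) with $W=M$ and $V=Y=U$. The remainder has type $(v^{-1},v^{-3/2})$, and replacing $\mu_k$ by $\mu_k^\circ$ costs $O(\vartheta\ell/v^2)$. By (12) and (13),
$$|\langle U_k,U_k'\rangle-\pi_k\langle U_0,U_0'\rangle|\le C\vartheta\ell^2/v_k\le C.$$

Finally, apply (15) with $W=V=U$ and $Y=-P$. The remainder has type $(1,v^{-1/2})$, and the main term is $\pi_k\pi_{k+1}\langle U_0,U_0'\rangle^2+O(\vartheta\ell^2/v)$. Summing gives the second claim. ∎

### B.4 Functionals of the weights

Let $F_{jk}=\xi_k\phi_k(w_j)$, $G_{ik}=\psi_k(x_i)$ and $B=F^{\mathsf T}F/p$. Then $Z=GF^{\mathsf T}/\sqrt p$. Define
$$L(s)=\frac{F^{\mathsf T}}{\sqrt p}(Z^{\mathsf T}Z+ns)^{-1}Z^{\mathsf T}=BG^{\mathsf T}(GBG^{\mathsf T}+ns)^{-1},\qquad r(s)=\beta-L(s)G\beta,$$
$$\mathcal R(s,s')=\langle r(s),r(s')\rangle+\sigma^2\langle L(s),L(s')\rangle.$$
Since $\omega_h$ has mass $1$, we have $(1-h(z))/z=\int(s+z)^{-1}\omega_h(ds)$. Hence
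$$\mathcal R_h=\iint\mathcal R(s,s')\,\omega_h(ds)\,\omega_h(ds').\tag{17}$$

Fix $s,s'\in\mathcal S_\theta$ and $x\ge1$ with $x\mathcal E\le c$. Put $\tilde{\mathsf R}=\tilde{\mathsf B}+\sigma^2\Upsilon=N_n\mathsf R/n$. Apply Proposition B.3 to the vectors $(\phi_k(w_j))_k$, with
$$m=p,\quad \Lambda=\Sigma,\quad (\zeta,\kappa)=(\nu_1(s),\nu_2(s)),\quad N=cN_p,\quad \vartheta=x\ell.$$
This parameter is admissible by Lemma A.1, with $\delta_0=0$. Condition (9) holds. Also $\epsilon\le Cx/\sqrt{N_p}$, because $\ell^4\le N_p$.

The final matrices are $\hat Q=\nu_1(s)(B+\nu_1(s))^{-1}$ and $\hat P=I-\hat Q$. Put $\hat\Upsilon(s,s')=\langle\hat P,\hat P'\rangle/n$. By Lemma A.1(i),
$$\|P_0\|_F^2\le Cd_2,\qquad p\|U_0\|_F^2\le Cu\mathsf c,\qquad p\|U_0\beta\|^2\le Cu\mathsf b,\qquad \|Q_0\beta\|^2\le Cu^2\tilde{\mathsf B}.$$
Direct substitution gives
$$\langle P_0,P_0'\rangle+p\pi_p\langle U_0,U_0'\rangle^2=n\Upsilon(s,s'),$$
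$$\langle Q_0\beta,Q_0'\beta\rangle+p\pi_p\langle U_0,U_0'\rangle\langle U_0\beta,U_0'\beta\rangle=\tilde{\mathsf B}(s,s').$$

**Traces.** Part (d) gives, w.h.p.,
$$|{\rm Tr}\hat P-d_1(s)|\le Cx\ell^2,\qquad n|\hat\Upsilon(s,s')-\Upsilon(s,s')|\le Cx\ell^4\le Cx\mathcal EN_n.\tag{18}$$

We also need a bound relative to $\Upsilon$. Use (c) with $W=V=U$, $Y=-P$, $y=Cu\sqrt{n\Upsilon}$ and $\gamma=1$. This $y$ is large enough by (4). Condition (16) holds because, by Lemma B.1 and (b),
$$\|U\|^2+\|U^{\mathsf T}U\|_F\le2\|UU^*\|_F\le C\|M\|_F\le C\|P_0\|_F/\sqrt{pv}\le Cy/v.$$
So $\|\hat P\|_F\le Cu\sqrt{n\Upsilon}$, and the error in $\hat\Upsilon$ is at most $Cx\mathcal Euu'\Upsilon$. Together with (18),
$$|\hat\Upsilon(s,s')-\Upsilon(s,s')|\le Cx\mathcal E\,(1-\Upsilon)\min(1,uu'\Upsilon).\tag{19}$$

**The target.** Use (c) with $W=U$, $V=U\beta$, $Y=Q\beta$ and $y=Cu\tilde{\mathsf R}^{1/2}$. By (a) and (b),
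$$\|U\|^2\le Cu(1\wedge\mathsf c)/v,\qquad \|U\beta\|^2\le Cu\mathsf b/v.$$
So (16) holds with $\gamma=\sqrt\Gamma$. This is the only place where $\Gamma$ enters. We obtain, w.h.p.,
$$\|\hat Q\beta\|\le Cu\tilde{\mathsf R}^{1/2},\qquad |\langle\hat Q\beta,\hat Q'\beta\rangle-\tilde{\mathsf B}(s,s')|\le Cx\mathcal Euu'\tilde{\mathsf R}.\tag{20}$$

### B.5 Bias and variance conditional on the weights

Condition on weights for which the estimates of B.4 hold. Apply Proposition B.3 to the rows of $G$, with
$$m=n,\quad \Lambda=B,\quad (\zeta,\kappa)=(s,\nu_1(s)),\quad N=cN_n,\quad \vartheta=Cx\ell^2.$$
Now $P_0=\hat P$, and admissibility follows from (3), (18) and Lemma A.1. Condition (9) holds, and $\epsilon\le Cx\mathcal E$. Moreover $\pi_n=1/(1-\hat\Upsilon(s,s'))$ and $L(s)=M_nG^{\mathsf T}/a$.

**Bias.** The carried vector $r_k=R_k\beta$ goes from $\hat Q\beta$ to $r(s)$. By (b) and (20), w.h.p. $\|r(s)\|^2\le Cu^2\mathsf R$ and
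$$\langle r(s),r(s')\rangle=\frac{\tilde{\mathsf B}(s,s')}{1-\hat\Upsilon(s,s')}+O(x\mathcal Euu'\mathsf R).\tag{21}$$

**Variance.** We represent the noise by extra coordinates of eigenvalue zero, a device also used in [1]. Append to the rows of $G$ the rows of an independent standard Gaussian matrix $\Xi\in\mathbb R^{n\times d'}$, and extend $\Lambda$ and $\beta$ by zero. This leaves $M_k$ and $r_k$ unchanged.

The extended vectors satisfy (2) with constants $C\mathsf C_*$ and $CK$. Indeed, in $L^{2q}$ the Gaussian quadratic term is $O(q\|A\|_F)$, and the cross term, which is conditionally Gaussian, is $O(\sqrt{qK}\|A\|_F)$. In $L^2$, both are $O(\|A\|_F)$.

Let $E_0$ be the inclusion of the new coordinates divided by $\sqrt{d'}$, so that $\|E_0\|_F=1$. The sequence $E_k=R_kE_0$ is carried. Writing $\Xi_k$ for the first $k$ rows of $\Xi$, block inversion gives
$$E_k-E_0=-\frac{M_kG_k^{\mathsf T}\Xi_k}{a\sqrt{d'}}.\tag{22}$$

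Use (c) with $W=M$, $V=E$, $Y=E-E_0$, $y=Cu\sqrt{n\Upsilon/N_n}$ and $\gamma=1$. Since $ME=MY$ and $\|E\|\le d'^{-1/2}+\|Y\|_F$, condition (16) holds for large $d'$.

Now let $d'\to\infty$, so that $\Xi\Xi^{\mathsf T}/d'\to I$. The probability bound does not depend on $d'$. Hence w.h.p. $\sigma^2\|L(s)\|_F^2\le Cu^2\mathsf R$ and
$$\langle L(s),L(s')\rangle=\frac{\hat\Upsilon(s,s')}{1-\hat\Upsilon(s,s')}+O\Big(x\mathcal Euu'\frac\Upsilon{1-\Upsilon}\Big).\tag{23}$$

By (19), replacing $\hat\Upsilon(s,s')$ by $\Upsilon(s,s')$ changes $1/(1-\hat\Upsilon(s,s'))$ by at most $Cx\mathcal E\min(1,uu'\Upsilon)/(1-\Upsilon)$. Combining this with (21), (23) and Lemma A.1(iv), we get, for $1\le x\le c/\mathcal E$,
$$\mathbb P\big(|\mathcal R(s,s')-\mathsf R(s,s')|>Cx\mathcal Euu'\mathsf R\big)\le(CK^2\sqrt q/x)^q.\tag{24}$$

**Training residual.** To integrate (24), we need one more estimate at $s=s_0$, where $0<a\le1$. In the extended model, let
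$$Y_k=-\sqrt a\,n\nu_1E_0^{\mathsf T}H_kR_k\beta=-\frac{\Xi_k^{\mathsf T}G_kr_k}{\sqrt{ad'}}.$$
By (10), $Y_0=0$ and $\Delta Y=(\sqrt aE)^{\mathsf T}Dr$. Since $na=n-d_1\le N_n$, we may take $y=C(n\tilde{\mathsf R})^{1/2}$ in (c).

We have $M_kG_k^{\mathsf T}G_kM_k\preceq aM_k$. So for large $d'$, (22) gives $\|\sqrt aE_k\|\le C/\sqrt{v_k}$ on the event $\|\Xi\|\le2\sqrt{d'}$. Also $\|r_k\|\le Cy/\sqrt{v_k}$ by (b). Thus (16) holds with $\gamma=1$.

Letting $d'\to\infty$ gives $\|Gr(s_0)\|^2\le Can\tilde{\mathsf R}$ w.h.p. Since $\|L(s_0)\|^2\le\|M_n\|/a\le C/(aN_n)$, we conclude that w.h.p.
$$\|L(s_0)\|^2\,\|Gr(s_0)\|^2\le C\mathsf R.\tag{25}$$

### B.6 Proof of Theorem 3.2

**Step 1: a uniform rough bound.** Use B.4 and B.5 with $s=s'=s_0$, $\theta=1$ and $x=c/\mathcal E$. We may assume $x\ge1$, since otherwise the theorem is vacuous. We obtain an event $\Omega$, with $\mathbb P(\Omega^c)\le(CK^2\sqrt q\,\mathcal E)^q$, on which (25) holds and $\mathcal R(s_0,s_0)\le C\mathsf R$.

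For every $s$,
$$L(s)=L(s_0)(ZZ^{\mathsf T}+ns_0)(ZZ^{\mathsf T}+ns)^{-1},\qquad r(s)=r(s_0)+(s/s_0-1)L(s)Gr(s_0).$$
On $\mathcal S_\theta$, the matrix multiplying $L(s_0)$ has norm at most $C$. So on $\Omega$, for all $\theta$ and all $s,s'\in\mathcal S_\theta$,
$$|\mathcal R(s,s')|+|\mathsf R(s,s')|\le Cuu'\mathsf R.\tag{26}$$

**Step 2: integration.** For every $\tau>0$,
$$\mathbb P\big(\Omega\cap\{|\mathcal R(s,s')-\mathsf R(s,s')|>\tau uu'\mathsf R\}\big)\le(CK^2\sqrt q\,\mathcal E/\tau)^q.$$
For $\tau\le c$, this either follows from (24) or is vacuous. For $c\le\tau\le C$, it follows by monotonicity. For larger $\tau$, the event is empty by (26).

The constant in this inequality is at most $(2\mathsf C_*/\theta)^{\mathsf k-2}$ for some absolute integer $\mathsf k$. **This defines $\mathsf k$.** We take $\theta=\theta(s)\wedge\theta(s')\ge\theta(s)\theta(s')$ and set
$$X(s,s')=\mathbf 1_\Omega\frac{|\mathcal R(s,s')-\mathsf R(s,s')|}{\mathsf R\,\mathsf w(s)\mathsf w(s')},\qquad b=(2\mathsf C_*)^{\mathsf k-2}K^2\sqrt q\,\mathcal E.$$
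Then $\mathbb P(X(s,s')>\tau)\le(b/\tau)^q$ for all $s,s',\tau$. Integrating this tail gives, for every event $\mathcal A$,
$$\mathbb E[X(s,s')\mathbf 1_{\mathcal A}]\le2b\,\mathbb P(\mathcal A)^{1-1/q}.$$

Let $X_*$ be the average of $X$ under the probability measure proportional to $(\mathsf w\omega_*)^{\otimes2}$. Averaging the last inequality with $\mathcal A=\{X_*>\tau\}$ gives $\mathbb P(X_*>\tau)\le(2b/\tau)^q$. By Lemma A.2, for $\varepsilon\le1$ and a constant depending only on $\mathsf C_*$,
$$\mathbb P\Big(\iint|\mathcal R(s,s')-\mathsf R(s,s')|\,\omega_*(ds)\,\omega_*(ds')>\varepsilon\mathsf R\Big)\le(CK^2\sqrt q\,\mathcal E/\varepsilon)^q.\tag{27}$$
With (17) and $|\omega_h|\le\|h\|\omega_*$, this proves the theorem for $d<\infty$.

**Step 3: infinite dimension.** Truncate $\varphi$ and $f_\star$ to their first $j$ terms. Along a subsequence, the truncated $Z$, $G\beta$ and $F$ converge almost surely, the last in Hilbert–Schmidt norm. So $\mathcal R(s,s')$ converges for all $s,s'$.

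For $s>0$, the truncated fixed points lie in $[s,s+2{\rm Tr}\Sigma]$, so they converge by uniqueness. They converge for complex $s$ by Vitali's theorem. Hence $\mathsf R(s,s')$ and $\mathcal E$ converge, and (27) passes to the limit by Fatou's lemma. ∎

## C Proofs of the particular cases

**Proof of Corollary 3.3.** For ridge regression, $\|h\|=1$ and $\mathsf R_h=\mathsf R$. As $\lambda\downarrow0$, the estimator converges to the minimum-norm solution. The quantities $\varrho_k,d_1,d_2,N_n,N_p$ are monotone in $\lambda$, and the last two have positive limits if $\liminf\mathcal E<\infty$. So $\mathsf R$ converges by (4). Apply Fatou's lemma along a sequence realizing $\liminf\mathcal E$. ∎

The multiplicative statements for gradient methods rest on the following lower bound.

**Lemma C.1.** Let $h$ be the filter of gradient descent, or of gradient flow (with $T=\infty$). There are numbers $\mathsf F_k\in[0,\varrho_k]$, with $\mathsf F_k\ge(\varrho_k/2)e^{-4/\varrho_k}$ whenever $T\ge4/\varrho_k$, such that
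$$\mathsf R_h\ge\frac{\sigma^2\Upsilon}{1-\Upsilon}+\sum_k\beta_k^2\mathsf F_k^2+\frac1p\sum_{j,k:\ \xi_j^2<\xi_k^2}\frac{\xi_j^2\beta_k^2}{\xi_k^2}(\mathsf F_j-\mathsf F_k)^2.$$

*Proof.* We use $0\le h(z)\le1/(1+tz)$, and $h(z)\ge e^{-2tz}$ for $tz\le T/2$.

Write $\nu_1(s)=s+\nu_1(0)+\int\frac s{s+z}\mathsf m(dz)$. By Lemma A.1(iii), the variance part of $\mathsf R(s,s')$ is $\sigma^2\int\frac{z\,\mathsf m(dz)}{(s+z)(s'+z)}$. The variance part of $\mathsf R_h$ is therefore $\sigma^2\int(1-h(z))^2z^{-1}\mathsf m(dz)$. This is at least its value for ridge regression.

The function $\nu_2(s)/(\xi_k^2+\nu_2(s))$ is a CBF that tends to $1$ at infinity. So it equals $\int\frac s{s+z}\mathsf p_k(dz)$ for a probability measure $\mathsf p_k$ on $[0,\infty)$. Its integral against $\omega_h$ is $\mathsf F_k:=\int h\,d\mathsf p_k$.

Since $\int(1+tz)^{-1}d\mathsf p_k=\varrho_k$, we have $\mathsf F_k\le\varrho_k$ and $\mathsf p_k(tz\le2/\varrho_k)\ge\varrho_k/2$. The latter gives the lower bound on $\mathsf F_k$.

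The kernels $d_2(s,\bar s')/p$ and $\Upsilon(s,\bar s')$ are positive semidefinite, the second by (8), and have modulus less than $1$. Expand the two denominators in Definition 2 as geometric series. By Schur's product theorem, replacing $1-\Upsilon$ by $1$ and $p-d_2$ by $p$ can only decrease the bias part of $\mathsf R_h$. After this replacement, the bias part equals
$$\sum_k\beta_k^2\mathsf F_k^2+\frac1p\sum_{j,k}\xi_j^2\xi_k^2\beta_k^2\Big(\int\frac{\nu_2(s)\,\omega_h(ds)}{(\xi_j^2+\nu_2(s))(\xi_k^2+\nu_2(s))}\Big)^2.$$
The integrals are real. For $\xi_j^2<\xi_k^2$, they equal $(\mathsf F_j-\mathsf F_k)/(\xi_k^2-\xi_j^2)$, which proves the claim. ∎

**Proof of Corollary 3.4.** Order the $\xi_k^2$ decreasingly. With the constant $\eta_*<1/2$ of [7], put $\tau_j=\sum_{k\ge\lfloor\eta_*j\rfloor}\xi_k^2$. For their truncation level $m$, put $\gamma_+=p\nu_1+\sum_{k>m}\xi_k^2$. Their definitions of $\tilde\rho=\tilde\rho_\lambda(n,p)$ and $\rho=\rho_{\gamma_+}(p)$, and their hypotheses, give
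$$1+\mathbf 1_{n\le p/\eta_*}\frac{\tau_n}\lambda\le\tilde\rho\lesssim n^{1/5},\qquad 1+\frac{\tau_p}{\gamma_+}\le\rho\lesssim p^{1/16}.$$
The truncation condition in their Appendix B implies $p^2\xi_{m+1}^2\le\gamma_+$.

If $n>p/\eta_*$, then $N_n\ge n-p\ge n/2$. Otherwise, $n\nu_1=\lambda+\nu_1d_1\le\lambda+n\nu_1/2+\tau_n$ and $N_n\ge\lambda/\nu_1$. In both cases $n/N_n\le2\tilde\rho$.

Similarly, $p\nu_2=p\nu_1+\nu_2d_1$ gives $p\nu_2\le2(\gamma_++\tau_p)$. It also gives $\gamma_+\le p(\xi_{m+1}^2+\nu_2)$, so $\xi_{m+1}^2\le\nu_2$. Hence $N_p=p\nu_1/\nu_2+\mathsf c\ge\gamma_+/(4\nu_2)$, and $p/N_p\le8\rho$.

By (5), $\Gamma\le1+\mathsf C_\beta$. Since $N_n\ge n-p$ and $N_p\ge p-n$, we also have $\ell\lesssim\log(n\wedge p)$. Therefore $\mathcal E\lesssim\sqrt{\tilde\rho/n}+\sqrt{\rho/p}$. Taking $q\asymp D\log(n\wedge p)$ proves the ridge bound.

For the gradient methods, (4) gives $\tilde{\mathsf B}\le\sum_k\beta_k^2\varrho_k$. By (5), the indices with $\varrho_k\ge1/(2\mathsf C_\beta)$ then satisfy $\sum\beta_k^2\ge\tilde{\mathsf B}/(2\mathsf C_\beta)$. Lemma C.1 yields $\mathsf R_h\gtrsim(1-\Upsilon)\mathsf R\gtrsim\mathsf R/\tilde\rho$, and Theorem 3.2 applies. ∎

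**Proof of Proposition 3.5.** (i) Here $d_1=p$, $d_2=p^2/d$ and $\mathsf c=N_p$. The claims on $N_n,N_p,\Gamma$ follow from (4).

The squared distance from $\beta$ to the row space of $F$ is $X_1\sim{\rm Beta}(\frac{d-p}2,\frac p2)$. Given $F$, the problem is Gaussian least squares with $p$ covariates and noise variance $X_1$. So the risk has the law of
$$X_1\big(1+\chi^2_p/\chi^2_{n-p+1}\big)=X_1/X_2,$$
with an independent $X_2\sim{\rm Beta}(\frac{n-p+1}2,\frac p2)$. By the delta method, $\log X_1$ and $\log X_2$ are asymptotically normal, with variances $\frac{2p}{d(d-p)}$ and $\frac{2p}{n(n-p)}$.

(ii) Here $s_0=p^{-2}$. Write $B=\Sigma^{1/2}W\Sigma^{1/2}$, where $W$ is the sample covariance of $p$ standard Gaussian vectors. As $n\to\infty$, the risk tends to
$$\|s_0(B+s_0)^{-1}e_1\|^2=s_0^2z_1^2+s_0\sum_{j\ge2}z_j^2,\qquad z=\big(W+{\rm diag}(s_0,I_k)\big)^{-1}e_1.$$
As $p\to\infty$, $z_1\to1$ and $z_j=-W_{j1}/2+O_{\mathbb P}(1/p)$ for $j\ge2$. So $4p/s_0$ times the risk converges in law to $\chi_k^2$.

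On the deterministic side, $\nu_2\sim s_0$, $\mathsf c\to k/4$, $\mathsf b\sim s_0$ and $N_p\sim p$. By (4), $\mathsf R\sim s_0k/(4p)$, and both limits follow.

The other hypotheses of [7] hold because $d_1/d_2\le3$ and $p\lambda/n=1/p$, and because the rank is finite, so that eventually $\rho=\tilde\rho=1$. ∎

## D Derivation of the rates

We prove Theorem 4.1. By (3) and $\lambda\le n$, we have $\nu_2\le1+2{\rm Tr}\Sigma$. Comparing sums with integrals gives
$$d_1\asymp d_2\asymp\mathsf c\asymp\nu_2^{-1/\alpha},\qquad \sum_k\beta_k^2\varrho_k^2\asymp\nu_2^{2r}\ \ (r<1),\qquad \mathsf b\asymp\nu_2^{2r\wedge1}\ \ (r\ne\tfrac12).$$

**Effective sizes.** By (4), $N_p\asymp p$. We also have $N_n\asymp n$ in each of the three cases.

- If $p\le n/2$, then $N_n\ge n-d_1\ge n/2$.
- If $p\ge2n$, then $p-d_1\ge\mathsf c$, so $N_n\ge n-d_1+\mathsf c/2\gtrsim n$.
- If $\lambda\ge n^{1-\alpha}$, then either $d_1\le n/2$, or $\nu_2\lesssim n^{-\alpha}$ and $N_n\ge\lambda/\nu_2\gtrsim n$.

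Thus $\ell\lesssim1$ and $1-\Upsilon\asymp1$.

**Part (i).** Since $\|\Sigma\|=1$, we have $\mathsf b\le\nu_2^{-1}\sum_k\beta_k^2\varrho_k^2$. By (4),
$$\Gamma-1\le\min(N_p/\mathsf c,\ 1/\nu_2)\lesssim\min(p/d_1,\ d_1^\alpha)\le p^{\alpha/(\alpha+1)}.$$
For $r<1/2$, the estimates above give $\Gamma\lesssim1$ directly. This proves (i).

**Part (ii).** Lemmas A.1(iv) and A.2 give $\mathsf R_h\lesssim\mathsf R$.

For the converse, let $c_0=e^{-8}/8$, and put $\mathcal L=\{k:\xi_k^2\le\nu_2\}$ and $\mathcal H=\{k:\xi_k^2\ge\nu_2/c_0\}$. In Lemma C.1, $\mathsf F_k\ge2c_0$ on $\mathcal L$ and $\mathsf F_k\le c_0$ on $\mathcal H$. Also $\sum_{\mathcal L}\beta_k^2\asymp\nu_2^{2r}$ and $\sum_{\mathcal L}\xi_k^2\asymp\nu_2\mathsf c$. Hence
$$\mathsf R_h\gtrsim\sigma^2\Upsilon+\nu_2^{2r}+\frac{\nu_2\mathsf c}p\sum_{k\in\mathcal H}\frac{\beta_k^2}{\xi_k^2}.$$
We have $\mathsf b\lesssim\nu_2^{2r}+\nu_2\sum_{\mathcal H}\beta_k^2/\xi_k^2$ and $\mathsf c\le N_p$. By (4), the right side is therefore $\gtrsim\mathsf R$.

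Finally, $1/t=\nu_2(1-d_1/n)(1-d_1/p)$. This gives $\nu_2\ge1/t$ and $d_1<n\wedge p$, so $d_1\lesssim k_t$. It also shows that $d_1\ge(n\wedge p)/2$ or $\nu_2\le4/t$, so $d_1\gtrsim k_t$. Substituting $d_1\asymp k_t$ and $n\Upsilon\asymp d_1$ into (4) gives
$$\mathsf R\asymp k_t^{-2\alpha r}+\frac{k_t^{1-\alpha(2r\wedge1)}}p+\frac{\sigma^2k_t}n.$$
For $r<1/2$, both the middle term and $k_t^{1-\alpha}/p$ are dominated by the first term. This is the stated formula. ∎
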